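\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{Tail index estimation from small groups\\ with unknown scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A heavy-tailed sample is divided into groups of a fixed size $m$, and each group is multiplied by its own unknown constant. We find the exact minimax rate for estimating the tail index $\alpha$. For $m\ge3$ the second-order condition alone gives a polynomial rate, and a negative moment of order $\alpha/(m-1)$ gives the rate of the Hill estimator in a homogeneous sample. We also find the best rate of estimators which use only the two largest values in each group.
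\end{abstract}

\section{Introduction}

Let $Y$ be a positive random variable whose distribution function $F$ satisfies
\begin{equation}\label{hall}
1-F(x)=C_1x^{-\alpha}+C_2x^{-\beta}+o(x^{-\beta}),\qquad x\to\infty,
\end{equation}
with $C_1>0$ and $0<\alpha<\beta<\infty$. Put $\zeta=(\beta-\alpha)/\alpha$. From $N$ independent copies of $Y$, the estimator of \textsc{Hill} (1975) recovers the tail index $\alpha$ with an error of order $N^{-\zeta/(1+2\zeta)}$, see \textsc{Hall} (1982). No estimator is uniformly faster. This was shown by \textsc{Hall} and \textsc{Welsh} (1984); see also \textsc{Drees} (2001) and \textsc{Carpentier} and \textsc{Kim} (2015).

Another approach goes back to \textsc{Davydov} et al (2000) and \textsc{Paulauskas} (2003). The sample is split into $n$ groups of size $m$, so that $N=nm$. In the $i$th group one forms the ratio $\kappa_{ni}$ of the second largest value to the largest one. The mean of these ratios, called the DPR estimator, estimates $\alpha/(1+\alpha)$. Generalized DPR estimators use the mean of $f(\kappa_{ni})$ for some function $f$, see \textsc{Paulauskas} and \textsc{Vai\v ciulis} (2011a, 2011b). The first of these two papers contains the following result.

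\begin{teo}[Paulauskas and Vai\v ciulis]\label{old}
Let (\ref{hall}) hold with $C_2\ne0$. The bias of the DPR estimator has exact order $m^{-\zeta}$. The best group size has order $N^{1/(1+2\zeta)}$ and gives a mean squared error of order $N^{-2\zeta/(1+2\zeta)}$, with a larger constant than for the Hill estimator.
\end{teo}

Thus the DPR estimator needs large groups, and even then it loses to the Hill estimator. The same paper asks which functions $f$ do better. Behind this stands a more general question: how well can $\alpha$ be estimated from ratios within groups, and must the groups be large?

Such ratios have a property which the Hill estimator lacks. They do not change when each group is multiplied by its own constant. Their natural model is therefore
\begin{equation}\label{model}
X_{ij}=\sigma_iY_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m,
\end{equation}
where the $Y_{ij}$ are independent with distribution $F$, and $\sigma=(\sigma_1,\dots,\sigma_n)$ is an arbitrary unknown vector of positive numbers. This is the index-flood model of hydrology (\textsc{Hosking} and \textsc{Wallis} (1997)). It also describes absolute returns whose volatility is constant only over short periods. We keep $m$ fixed, so no $\sigma_i$ can be estimated consistently, as in \textsc{Neyman} and \textsc{Scott} (1948).

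The published results known to us do not cover this case. In \textsc{Qi} (2010), \textsc{Chen} et al (2022) and \textsc{Daouia} et al (2024), Hill estimators are averaged over groups whose sizes tend to infinity. \textsc{Einmahl} et al (2016) and \textsc{Einmahl} and \textsc{He} (2023) apply the Hill estimator to heterogeneous data, but the averaged tail must have the index to be estimated. Arbitrary scales destroy this property.

The difficulty with small groups comes from the lower tail of $F$. One observation can exceed all others in its group by a large factor $x$ for two reasons. Either it is large, which has probability of order $x^{-\alpha}$, or the other $m-1$ are small. The second event can be far more likely than the first, and (\ref{hall}) says nothing about it.

Fix $0<\alpha_-<\alpha_+$, $\zeta>0$, $A\ge2$ and $a\ge0$. Let $\F_a$ be the class of distributions $F$ on $(0,\infty)$ such that, for some $\alpha=\alpha(F)\in[\alpha_-,\alpha_+]$ and $C_1\in[1/A,A]$,
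\begin{gather}
|1-F(x)-C_1x^{-\alpha}|\le Ax^{-\beta}\quad(x\ge1),\qquad \beta=(1+\zeta)\alpha,\label{up}\\
F(1/A)\le1/10,\qquad \E Y^{-a}\le A.\label{low}
\end{gather}
No density is assumed. For $a=0$ the moment condition is empty, and every $F$ satisfying (\ref{hall}) belongs to $\F_0$ for suitable constants. Put
\[
b=(m-1)a,\qquad r(\alpha)=\frac{\beta-\alpha}{2\beta-\min(\alpha,b)}.
\]
The main result of this paper is the next theorem.

\begin{teo}\label{main}
Let $m\ge3$ be fixed and $a\ge0$. There is an estimator $\hat\alpha$, depending only on ratios within groups, such that
\begin{equation}\label{upper}
\limsup_{N\to\infty}\ \sup_{F\in\F_a}\ \sup_\sigma\ N^{2r(\alpha)}\,\E(\hat\alpha-\alpha)^2<\infty.
\end{equation}
Conversely, for every $\alpha_0\in[\alpha_-,\alpha_+)$,
\begin{equation}\label{lower}
\liminf_{N\to\infty}\ \inf_{\hat\alpha}\ \sup_{\substack{F\in\F_a\\|\alpha-\alpha_0|\le1/\log N}}\ \sup_\sigma\ N^{2r(\alpha_0)}\,\E(\hat\alpha-\alpha)^2>0,
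\end{equation}
where the infimum is taken over all estimators in the model (\ref{model}).
\end{teo}

So the unknown scales cost nothing in the rate, not even a logarithm, if and only if $(m-1)a\ge\alpha$. With no negative moments at all, groups of three still give the rate $N^{-\zeta/(2+2\zeta)}$.

The exponent has a simple interpretation. The false extremes created by the lower tail can be measured and subtracted, and only their sampling noise remains. At a threshold $x$ the bias is then $x^{\alpha-\beta}$ and the relative noise is $x^{\alpha}(x^{-\min(\alpha,b)}/N)^{1/2}$. Balancing the two gives $N^{-r(\alpha)}$.

This subtraction cannot be done with the two largest values alone. The next theorem gives the limit of all generalized DPR estimators with a fixed group size, even when $f$ depends on $N$ or on the ratios themselves.

\begin{teo}\label{two}
Let $m\ge2$ be fixed, and allow only estimators which use the two largest observations in each group.

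{\rm(i)} For any $0<\alpha<\alpha'$ there is a distribution with $1-F(x)=C_1x^{-\alpha'}$, $x\ge1$, under which $\kappa_{ni}$ has exactly the same law as under the Pareto distribution with index $\alpha$. If $b<\alpha_+$, the minimax mean squared error over $\F_a$ and $\sigma$ stays bounded away from zero.

{\rm(ii)} If $b>\alpha_+$, then (\ref{upper}) and (\ref{lower}) hold with $r$ replaced by
\[
r_*(\alpha)=\frac{\min(\beta,b)-\alpha}{2\min(\beta,b)-\alpha}.
\]
The same statements hold for estimators depending only on $\kappa_{n1},\dots,\kappa_{nn}$ when all $\sigma_i=1$.
\end{teo}

For $m=2$ the restriction on the estimators loses nothing. Hence Theorem \ref{main} fails for pairs.

\begin{remark}
The estimator in Theorem \ref{main} is a minimum distance estimator, and it uses the constants which define $\F_a$. We do not treat adaptation to these constants or efficient computation. An explicit estimator for the easier case $b\ge\beta$ is given in Section 4.
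\end{remark}

The fact that the ratios of three independent variables determine their law up to scale, if the characteristic function of $\log Y$ has no zeros, is due to \textsc{Kotlarski} (1967). \textsc{Evdokimov} and \textsc{White} (2012) relaxed the condition on zeros. Density estimators for repeated measurements were studied by \textsc{Li} and \textsc{Vuong} (1998), \textsc{Comte} and \textsc{Kappus} (2015) and \textsc{Capitao-Miniconi} et al (2024). We use Kotlarski's functional equation. The new point is that the tail index suffers no loss from the ill-posedness of the deconvolution. Condition (\ref{up}) itself limits how fast the Mellin transform of $F$ can decay, and $\alpha$ can be extracted by a kernel which decays faster.

A non-exponential law whose spacing in a sample of two is exponential was found by \textsc{Rossberg} (1972); see the discussion in \textsc{Cho} et al (2024). Theorem \ref{two}(i) is an example of this kind for every $m$, in which the tail index changes.

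Theorems \ref{main} and \ref{two} are proved in Sections 2 and 3. The estimators are compared in Section 4.

\section{Proof of Theorem \ref{main}}

The letters $C$ and $c$ denote positive constants which depend only on $m,a,A,\zeta,\alpha_\pm$ and may change from line to line. Put $q=m-1$. Let $G$ be the distribution function of $\xi=\log Y$, and let $M(s)=\E e^{s\xi}$. By (\ref{up}) and (\ref{low}) there is a constant $L$ such that, for all $F\in\F_a$,
\begin{equation}\label{basic}
\begin{gathered}
1-G(z)\le2Ae^{-\alpha z},\qquad \PP(|\xi|>L)\le1/8,\\
c\le M(v)\le C\quad(-a\le v\le3\alpha/4).
\end{gathered}
\end{equation}
We write
\begin{equation}\label{split}
\mathrm{d}G(z)=\alpha C_1e^{-\alpha z}{\bf1}_{\{z>0\}}\dd z+\mathrm{d}R(z).
\end{equation}
The signed measure $R$ coincides with $G$ on $(-\infty,0]$. Its tail $\bar R(z)=R((z,\infty))$ satisfies $|\bar R(z)|\le Ae^{-\beta z}$ for $z\ge0$.

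\bigskip
\noindent{\it Proof of (\ref{upper}).} Let $\xi_1,\dots,\xi_m$ be the logarithms of the $Y_{ij}$ in one group, and put
\[
U=\xi_1-\frac{\xi_2+\dots+\xi_m}{q},\qquad V=\xi_2-\frac{\xi_3+\dots+\xi_m}{q-1}.
\]
Let $\omega(z)=(1+\ii z)^{-1}$ if $a>0$, and $\omega\equiv1$ if $a=0$. For parameters $\theta,y\ge0$ put $x=\theta/q$ and define $Z=(Z',Z'')$ by
\begin{align*}
Z'(t,u)&=\exp\{(-x+\ii t)\xi_1+(x/2+\ii u)\xi_2+(x/2-\ii t-\ii u)\xi_3\},\\
Z''(t,u)&=\exp\{(\theta+\ii t)U+\ii uV\}\,\omega(U-y).
\end{align*}
Both functions are unchanged by a common shift of the $\xi_j$, so they can be computed from the observed ratios. We regard $Z$ as an element of the separable Hilbert space with norm
\[
\|Z\|^2=\int_\R\int_\R\frac{|Z'(t,u)|^2}{(1+t^2+u^2)^2}\dd u\dd t+\int_\R\int_{-1}^1\frac{|Z''(t,u)|^2}{1+t^2}\dd u\dd t.
\]
If $F\in\F_a$ and $2\theta\le\min(\alpha,b)$, then
\begin{equation}\label{var}
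\E\|Z\|^2\le C\quad\text{uniformly in }\theta\text{ and }y.
\end{equation}
For $a=0$ this is clear, since $\theta=0$ and $|Z'|=|Z''|=1$. Let $a>0$. As $q\ge2$, we have $x\le\min(a/2,\alpha/4)$, so $\E|Z'|^2=M(-2x)M(x)^2\le C$. Next, $\PP(\xi_1>z)\le2Ae^{-2\theta z}$ for all real $z$. Hence $\PP(U>z)\le2AM(-2x)^qe^{-2\theta z}$, and
\[
\E|Z''|^2\le\sum_{k\in\mathbb Z}e^{2\theta(k+1)}\PP(U>k)\max_{k\le z\le k+1}\frac1{1+(z-y)^2}\le C.
\]

Put $\Lambda(F)=(\Lambda',\Lambda'')=\E Z$. The main step is the following inequality, which is proved below.

\begin{lem}\label{stab}
Let $F_1,F_2\in\F_a$ have tail indices $\alpha_1\le\alpha_2$. Let $0\le2\theta\le\min(\alpha_1,b)$, $y\ge0$ and $\eps=\|\Lambda(F_1)-\Lambda(F_2)\|$. Then
\[
\alpha_2-\alpha_1\le C\big(\eps e^{(\alpha_1-\theta)y}+e^{-\zeta\alpha_1y}\big).
\]
\end{lem}

Split the groups into two halves, and let $\bar Z$ be the mean of $Z$ over one half. To \emph{fit} a class $\mathcal G$, fix a sequence in $\mathcal G$ whose image is dense in $\Lambda(\mathcal G)$. Take its first member $\hat F$ which minimizes $\|\bar Z-\Lambda(\cdot)\|$ up to $n^{-1/2}$. This rule is measurable. If the true $F$ lies in $\mathcal G$, then
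\begin{equation}\label{fit}
\|\Lambda(\hat F)-\Lambda(F)\|\le2\|\bar Z-\Lambda(F)\|+n^{-1/2}.
\end{equation}

On the first half we fit $\F_0\supset\F_a$, using $\omega\equiv1$, $\theta=0$ and $y=(\log n)/(4\alpha_+)$. Let $\check\alpha$ be the fitted index. Here $\|Z\|\le C$, so the bounded differences inequality gives $\|\bar Z-\Lambda(F)\|\le n^{-1/3}$ outside an event of probability at most $C\exp(-cn^{1/3})$. Outside this event, Lemma \ref{stab} with $a=0$ gives $|\check\alpha-\alpha|\le Cn^{-c}$.

Let $\tilde\alpha$ be the largest multiple of $1/\log n$ not exceeding $\check\alpha-1/\log n$. For large $n$, outside the exceptional event, $F$ belongs to
\[
\mathcal G=\{F\in\F_a:\ \tilde\alpha\le\alpha(F)\le\tilde\alpha+3/\log n\}.
\]
On the second half we fit $\mathcal G$, using
\[
\theta=\tfrac12\min(\tilde\alpha,b),\qquad y=\frac{\log n}{2(1+\zeta)\tilde\alpha-2\theta}.
\]
Let $\hat\alpha$ be the fitted index, or $\alpha_-$ if $\mathcal G$ is empty. We have $e^{-\zeta\tilde\alpha y}=n^{-1/2}e^{(\tilde\alpha-\theta)y}=n^{-r(\tilde\alpha)}$. Since $y\le C\log n$ and $r$ is Lipschitz, Lemma \ref{stab} and (\ref{fit}) give, when $F\in\mathcal G$,
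\[
|\hat\alpha-\alpha|\le Cn^{-r(\alpha)}\big(1+\sqrt n\,\|\bar Z-\Lambda(F)\|\big).
\]
Conditionally on the first half, the last factor has a bounded second moment by (\ref{var}). The exceptional event is negligible because $\hat\alpha\in[\alpha_-,\alpha_+]$. This proves (\ref{upper}), given Lemma \ref{stab}.

\bigskip
We need two more lemmas. The first shows that $M$ cannot be too small on average, although it may have zeros.

\begin{lem}\label{logint}
If $F\in\F_a$ and $-a/2\le x_0\le\alpha/4$, then for $T\ge0$
\[
\int_{-T}^T\log^+\frac1{|M(x_0+\ii t)|}\dd t\le Ce^{4\pi T/(3\beta)}.
\]
\end{lem}

\noindent{\it Proof.} By (\ref{split}) and integration by parts,
\[
M(s)=\frac{\alpha C_1}{\alpha-s}+\int_{(-\infty,0]}e^{sz}\dd G(z)+\bar R(0)+s\int_0^\infty e^{sz}\bar R(z)\dd z.
\]
This formula continues $M$ meromorphically to $-a<\operatorname{Re}s<\beta$. Put $w=3\beta/4$, so that $x_0+w\le\beta-\zeta\alpha/4$. The function
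\[
f(s)=(\alpha-s)M(s)/(s-x_0+1)^2
\]
is analytic in the strip $x_0<\operatorname{Re}s<x_0+w$, continuous on its closure, and bounded there by $C$. At the real point $s_0=x_0+\alpha/2$ we have $f(s_0)\ge c$ by (\ref{basic}).

For a bounded analytic function, $\log|f(s_0)|$ is at most the integral of $\log|f|$ with respect to harmonic measure at $s_0$ (\textsc{Garnett} (1981), Chapter II). Hence the integral of $\log^+(1/|f|)$ is at most $C$. On the left edge of the strip, harmonic measure has density
\[
\frac1{2w}\,\frac{\sin\varphi}{\cosh(\pi t/w)-\cos\varphi}\ge ce^{-\pi|t|/w},\qquad\varphi=\frac{\pi\alpha}{2w}=\frac{2\pi}{3(1+\zeta)}.
\]
On that edge $|M|\ge c|f|$, and the lemma follows.

\bigskip
Until Lemma \ref{stab} is proved we work under its assumptions. We put $\beta=(1+\zeta)\alpha_1$, and an index $l=1,2$ refers to $F_l$. We write $K(T)$ for any bound of the form
\[
K(T)=\exp\big(Ce^{4\pi T/(3\beta)}\big).
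\]
This form is preserved by fixed powers, by multiplication with powers of $1+T$, and by bounded shifts of $T$. Put
\[
g_l(t)=M_l(-x+\ii t),\qquad h_l(t)=M_l(x/2+\ii t).
\]
These functions are bounded by $C$, and $\Lambda_l'(t,u)=g_l(t)h_l(u)h_l(-t-u)$. Lemma \ref{logint} applies to $g_1$ and $h_1$.

\begin{lem}\label{kot}
There are real $\mu,\tau$ with $|\mu|,|\tau|\le C$ such that $g_2^*(t)=e^{-2\mu+\ii\tau t}g_2(t)$ satisfies
\[
\|g_1-g_2^*\|_{L^2(-T,T)}\le\eps K(T)\qquad\text{for all }T\ge0.
\]
\end{lem}

\noindent{\it Proof.} We begin near the origin. There is a constant $\eta>0$ such that on $[-5\eta,5\eta]$ all four functions $g_l,h_l$ have modulus at least $c$ and argument in $[-\pi/4,\pi/4]$. For $a>0$ this holds because their values at $0$ are at least $c$ and their derivatives are bounded by $C$. For $a=0$ they are characteristic functions, and it follows from $\PP(|\xi|>L)\le1/8$.

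Using principal logarithms, put $\lambda_g=\log g_1-\log g_2$, $\lambda_h=\log h_1-\log h_2$ and
\[
\Delta(t,u)=\lambda_g(t)+\lambda_h(u)+\lambda_h(-t-u),\qquad |t|,|u|,|t+u|\le5\eta.
\]
Then $e^\Delta=\Lambda_1'/\Lambda_2'$, $|\operatorname{Re}\Delta|\le C$ and $|\operatorname{Im}\Delta|\le3\pi/2$. Hence $|\Delta|\le C|\Lambda_1'-\Lambda_2'|$, and $\|\Delta\|_{L^2}\le C\eps$.

Fix a smooth even probability density $k$ with support in $(-\eta,\eta)$, and let a tilde denote convolution with $k*k$. Convolve $\Delta$ with $k(t)k(u)$ and apply $\partial_t\partial_u$ at $u=0$. The first two terms disappear, and we get $|\tilde\lambda_h''|\le C\eps$ on $[-3\eta,3\eta]$. On this interval, therefore,
\[
\tilde\lambda_h(v)=\mu+\ii\tau v+O(\eps),\qquad \mu=\tilde\lambda_h(0),\quad \ii\tau=\tilde\lambda_h'(0).
\]
The numbers $\mu,\tau$ are bounded since $\lambda_h$ is bounded. They are real since $\lambda_h(-v)=\overline{\lambda_h(v)}$.

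Integrating $\Delta$ against $(k*k)(u)$ gives $\lambda_g(t)+\tilde\lambda_h(0)+\tilde\lambda_h(-t)$. Hence $\lambda_g(t)=-2\mu+\ii\tau t+O(\eps)$ in $L^2(-3\eta,3\eta)$. Integrating against $(k*k)(t)$ gives $\tilde\lambda_g(0)+\lambda_h(u)+\tilde\lambda_h(-u)$. Hence $\lambda_h(u)=\mu+\ii\tau u+O(\eps)$ in the same space. Put $h_2^*(u)=e^{\mu+\ii\tau u}h_2(u)$ and
\[
d(T)=\|g_1-g_2^*\|_{L^2(-T,T)}+\|h_1-h_2^*\|_{L^2(-T,T)}.
\]
We have shown that $d(3\eta)\le C\eps$. Also $\Lambda_2'(t,u)=g_2^*(t)h_2^*(u)h_2^*(-t-u)$.

Now let $|t|\le T$, $|v|\le\eta$ and $u_\pm=-t/2\pm v$. Then
\[
|(g_1-g_2^*)(t)|\,|h_1(u_+)h_1(u_-)|\le|(\Lambda_1'-\Lambda_2')(t,u_+)|+C\sum_\pm|(h_1-h_2^*)(u_\pm)|.
\]
By Jensen's inequality and Lemma \ref{logint},
\[
\int_{-\eta}^\eta|h_1(u_+)h_1(u_-)|^2\dd v\ge2\eta\exp\Big(\frac1\eta\int_{-\eta}^\eta\log|h_1(u_+)h_1(u_-)|\dd v\Big)\ge\frac1{K(T)}.
\]
Square the first of these two displays and integrate it in $v$ and $t$. Treat $h_1-h_2^*$ in the same way, using $\Lambda_1'(u_+,t)=g_1(u_+)h_1(t)h_1(u_-)$. The result is
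\[
d(T)\le K(T)\big(\eps+d(T/2+\eta)\big).
\]
For $T>3\eta$ iterate this along $T_0=T$, $T_{j+1}=T_j/2+\eta$. The sequence decreases and enters $[0,3\eta]$ after at most $C\log(2+T)$ steps. Over these steps,
\[
\sum_je^{4\pi T_j/(3\beta)}\le e^{4\pi T/(3\beta)}+C\log(2+T)\,e^{2\pi T/(3\beta)}\le Ce^{4\pi T/(3\beta)}.
\]
So the product of the factors $2K(T_j)$ again has the form $K(T)$. The lemma is proved.

\bigskip
\noindent{\it Proof of Lemma \ref{stab}.} Put $\nu=3\pi/(4\beta)$, $\beta'=9\beta/8$ and
\[
\Phi(s)=(\alpha_2-s)\exp\{-\cos(\nu(s-\beta/2))\}.
\]
In the strip $0\le\operatorname{Re}s\le\beta'$ we have $\nu|\operatorname{Re}s-\beta/2|\le15\pi/32<\pi/2$. Therefore in this strip
\begin{equation}\label{decay}
|\Phi(s)|+|\Phi'(s)|\le C\exp\big(-ce^{\nu|\operatorname{Im}s|}\big).
\end{equation}
With $s=\theta+\ii t$, define
\[
I_l(y)=\frac1{2\pi}\int_\R\Phi(s)e^{-sy}M_l(s)\dd t,\qquad \psi(z)=\frac1{2\pi}\int_\R\Phi(s)e^{sz}\dd t.
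\]
Then $I_l(y)=\int\psi(z-y)\dd G_l(z)$. Moving the line of integration to $\operatorname{Re}s=0$ and to $\operatorname{Re}s=\beta'$ shows that $|\psi(z)|+|\psi'(z)|\le C\min(1,e^{\beta'z})$.

Let $y\ge-C$ and insert (\ref{split}) into $I_l(y)$. Since $|\bar R_l(z)|\le Ae^{-\beta z}$ for both $l$, and $\beta'>\beta$, the contribution of $R_l$ is
\[
\int_{(-\infty,0]}\psi(z-y)\dd G_l(z)+\psi(-y)\bar R_l(0)+\int_0^\infty\psi'(z-y)\bar R_l(z)\dd z=O(e^{-\beta y}).
\]
The exponential part has transform $\alpha_lC_1(F_l)/(\alpha_l-s)$. We move its integral to $\operatorname{Re}s=\beta'$, where it is $O(e^{-\beta'y})$. For $l=2$ there is no pole, because $\Phi(\alpha_2)=0$. For $l=1$ we cross the pole at $\alpha_1$. Thus
\begin{equation}\label{res}
I_1(y)=\alpha_1C_1(F_1)\Phi(\alpha_1)e^{-\alpha_1y}+O(e^{-\beta y}),\qquad I_2(y)=O(e^{-\beta y}),
\end{equation}
and $\Phi(\alpha_1)\ge(\alpha_2-\alpha_1)/e$.

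Take $\mu,\tau$ from Lemma \ref{kot} and put $D(t)=M_1(s)-e^{2q\mu+\ii\tau t}M_2(s)$. Then
\[
I_1(y)-e^{2q\mu-\tau\theta}I_2(y-\tau)=\frac{e^{-\theta y}}{2\pi}\int_\R\Phi(s)e^{-\ii ty}D(t)\dd t.
\]
By (\ref{res}), the lemma follows once we show that
\begin{equation}\label{goal}
\Big|\int_\R\Phi(s)e^{-\ii ty}D(t)\dd t\Big|\le C\eps.
\end{equation}

Let $B_l(t,u)=\E_le^{sU+\ii uV}$. By independence $B_l=M_l(s)P_l$, where
\[
P_l(t,u)=g_l\Big(-\frac tq+u\Big)\,g_l\Big(-\frac tq-\frac u{q-1}\Big)^{q-1}.
\]
Replacing $g_2$ by $g_2^*$ turns $P_2$ into $P_2^*=e^{-2q\mu-\ii\tau t}P_2$. Hence
\begin{equation}\label{ident}
D(t)P_1=(B_1-B_2)-e^{2q\mu+\ii\tau t}M_2(s)(P_1-P_2^*).
\end{equation}
For $|u|\le1$ the arguments of $g_l$ in $P_l$ are at most $|t|/2+1$ in modulus, because $q\ge2$. So Lemma \ref{kot}, and Lemma \ref{logint} with Jensen's inequality, give
\begin{equation}\label{half}
\int_{-1}^1|P_1-P_2^*|\dd u\le\eps K(|t|/2),\qquad W(t):=\int_{-1}^1|P_1|^2\dd u\ge\frac1{K(|t|/2)}.
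\end{equation}
Put $H(t,u)=\Phi(s)\overline{P_1(t,u)}/W(t)$. The integral in (\ref{goal}) equals
\[
\int_\R\int_{-1}^1He^{-\ii ty}DP_1\dd u\dd t.
\]
We have $K(|t|/2)=\exp(Ce^{2\pi|t|/(3\beta)})$ and $2\pi/(3\beta)<\nu$. Thus (\ref{decay}) absorbs every factor of the form $K(|t|/2)$, and
\[
|H(t,u)|\,K(|t|/2)\le C\exp(-ce^{\nu|t|}).
\]
If $a>0$, then $g_1'$ is bounded, and the same bound holds for $\partial_tH$.

By (\ref{half}) and $|M_2(s)|\le C$, the second term in (\ref{ident}) contributes $O(\eps)$. Consider the first term. If $a=0$, then $B_l=\Lambda_l''$, and the Cauchy--Schwarz inequality gives $O(\eps)$. If $a>0$, the definition of $\omega$ gives $e^{-\ii ty}B_l=(1+\partial_t)(e^{-\ii ty}\Lambda_l'')$. After integration by parts the contribution is
\[
\int_\R\int_{-1}^1(H-\partial_tH)e^{-\ii ty}(\Lambda_1''-\Lambda_2'')\dd u\dd t,
\]
which is again $O(\eps)$ by the Cauchy--Schwarz inequality. This proves (\ref{goal}) and the lemma.

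\bigskip
\noindent{\it Proof of (\ref{lower}).} This part is valid for all $m\ge2$. We use the two-point bound (see \textsc{Tsybakov} (2009), Chapter 2). If two laws of the data have parameters at distance $\delta$, every estimator has mean squared error at least $\delta^2/(8(1+\chi^2))$ under one of them, where $\chi^2$ is their chi-square divergence. For $n$ independent groups the error is therefore at least $c\delta^2$ if the divergence for one group is at most $C/n$.

Write $\alpha=\alpha_0$ and $\beta=(1+\zeta)\alpha$. With a small constant $c_0>0$, put
\[
y=\frac{\log n}{2\beta-\min(\alpha,b)},\quad \delta=c_0e^{-(\beta-\alpha)y},\quad \alpha'=\alpha+\delta,\quad p=\frac{e^{-ay}}{10}.
\]
Then $\delta=c_0n^{-r(\alpha)}$. Let $w_0$ be the exponential density with rate $\alpha$. Let $w_1=w_0$ on $(-\infty,y]$, and $w_1(z)=\alpha'e^{-\alpha y-\alpha'(z-y)}$ for $z>y$. For large $n$,
\begin{equation}\label{chi0}
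w_1\le2w_0,\qquad\chi^2(w_1,w_0)=\frac{\delta^2e^{-\alpha y}}{\alpha(\alpha+2\delta)}.
\end{equation}
Under hypothesis $l=0,1$ take $\xi=E_l-yJ$. Here $E_l$ has density $w_l$, and $J$ is independent of it with $\PP(J=k)=p_k=(1-p)p^k$, $k\ge0$. The density of $\xi$ is $f_l(z)=\sum_kp_kw_l(z+ky)$.

Both laws belong to $\F_a$. Indeed, $\PP(\xi\le0)\le p$ and $\E e^{-a\xi}\le\E e^{ayJ}\le10/9$. Under the first hypothesis, $\PP(\xi>z)=e^{-\alpha z}\E e^{-\alpha yJ}$ for $z\ge0$. Under the second,
\[
\PP(\xi>z)=e^{-\alpha'z}e^{\delta y}\,\E e^{-\alpha'yJ}-p_0e^{-\alpha z}\big(e^{\delta(y-z)}-1\big){\bf1}_{\{z<y\}}.
\]
Since $\delta y\to0$, both constants $C_1$ lie in $[1/2,2]$ for large $n$. The last term, multiplied by $e^{(1+\zeta)\alpha'z}$, has modulus at most $4c_0(y-z)e^{-\zeta\alpha(y-z)}$ for $0\le z<y$. This is at most $A$ if $c_0$ is small.

Let $Q_l$ be the law of the logarithms of one group. If the scale is fixed, or random with the same law under both hypotheses, (\ref{chi0}) gives
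\begin{equation}\label{chi1}
\chi^2(Q_1,Q_0)\le C\delta^2e^{-\alpha y}\le Ce^{-(2\beta-\alpha)y}.
\end{equation}
This settles the case $b\ge\alpha$, even when all $\sigma_i=1$.

For $b<\alpha$ put $f_+(z)=f_0(z-y)$. We have $f_+\ge pf_0$ and $f_1\le2f_0$, so $\int f_l^2/f_+\le4/p$. Also $w_0(z-y)=e^{\alpha y}w_0(z)$ wherever $w_1(z)\ne w_0(z)$. The Cauchy--Schwarz inequality for the sum over $k$ then gives
\[
\int\frac{(f_1-f_0)^2}{f_+}\le\int_y^\infty\frac{(w_1(z)-w_0(z))^2}{w_0(z-y)}\dd z\le C\delta^2e^{-2\alpha y}.
\]
Writing the difference of product densities as a telescoping sum of $m$ terms, we obtain
\begin{equation}\label{chi2}
\int_{\R^m}\frac{(f_1^{\otimes m}-f_0^{\otimes m})^2}{f_+^{\otimes m}}\le C\delta^2e^{-2\alpha y}p^{-q}\le Ce^{-(2\beta-b)y}=\frac Cn.
\end{equation}
Choose the scales independently, with $\PP(\log\sigma_i=ky)=2^{-k-1}$, $k\ge0$. Let $\mathcal S$ shift a density by $y$ in every coordinate. Then
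\[
Q_1-Q_0=\sum_{k\ge0}2^{-k-1}\mathcal S^k(f_1^{\otimes m}-f_0^{\otimes m}),\qquad Q_0\ge\frac12\sum_{k\ge0}2^{-k-1}\mathcal S^kf_+^{\otimes m}.
\]
By the Cauchy--Schwarz inequality, $\chi^2(Q_1,Q_0)$ is at most twice the integral in (\ref{chi2}). The supremum of the risk over $\sigma$ is at least its average over these random scales. This gives (\ref{lower}), and Theorem \ref{main} is proved.

\section{Proof of Theorem \ref{two}}

Let $S=-\log\kappa_{n1}$. For $u\ge0$ at most one $\xi_j$ can exceed all the others by more than $u$. Hence
\begin{equation}\label{gap}
\Omega(u):=\PP(S>u)=m\int_\R\big(1-G(z+u)\big)\dd G^q(z).
\end{equation}
For the standard Pareto distribution with index $\alpha$, we have $\Omega(u)=e^{-\alpha u}$.

It suffices to prove the two-point lower bounds for functions of the $\kappa_{ni}$. Indeed, take the $\log\sigma_i$ independent and uniform on $[-T,T]$. Let $T\to\infty$ with $n$ and the two hypotheses fixed. The joint law of $S$ and the logarithm of the second largest observation is then within $o(1)$, in total variation, of the product of the law of $S$ and the uniform law on $[-T,T]$.

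\bigskip
\noindent{\it Proof of (i).} Put $\delta=\alpha'-\alpha$. For $0<p<1$ define
\begin{equation}\label{twin}
G(z)=pe^{\alpha z/q}\quad(z\le0),\qquad1-G(z)=(1-p)e^{-\alpha'z}\quad(z\ge0).
\end{equation}
The function $\alpha'(1-G)-G'$ vanishes on $(0,\infty)$. Differentiating (\ref{gap}) and substituting $v=z+u$, we get
\begin{align*}
\Omega'(u)+\alpha'\Omega(u)&=m\alpha p^qe^{-\alpha u}\int_{-\infty}^0\big(\alpha'-p(\alpha'+\alpha/q)e^{\alpha v/q}\big)e^{\alpha v}\dd v\\
&=\rho(p)e^{-\alpha u},\qquad\text{where }\rho(p)=p^q\big(m\alpha'-p(q\alpha'+\alpha)\big).
\end{align*}
We have $\rho(0)=0$, $\rho(1)=\delta$ and $\rho'(1)=-m\alpha<0$. So the equation $\rho(p)=\delta$ has a root in $(0,1)$, and we take the smallest one. With $\Omega(0)=1$, the differential equation now gives $\Omega(u)=e^{-\alpha u}$. This is the first assertion.

For $p\le1/2$ we have $\rho(p)\ge\alpha p^q$. Hence for small $\delta$
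\begin{equation}\label{psmall}
p^q\le\delta/\alpha.
\end{equation}
If $b<\alpha_+$, fix $\alpha\in(\max(b,\alpha_-),\alpha_+)$. Then $\E e^{-a\xi}\le1+p\alpha/(\alpha-b)$. For a small fixed $\delta$, both (\ref{twin}) and the Pareto law with index $\alpha$ belong to $\F_a$. They give the same law of the ratios, which proves (i).

\bigskip
\noindent{\it Proof of the lower bound in (ii).} Write $\alpha=\alpha_0$. If $b\ge\beta$, the bound follows from (\ref{chi1}). Let $\alpha<b<\beta$ and put
\[
y=\frac{\log n}{2b-\alpha},\qquad\delta=c_0e^{-(b-\alpha)y}=c_0n^{-r_*(\alpha)}.
\]
Take $G$ from (\ref{twin}). Let $\tilde G=G$ on $[-y,\infty)$, and $\tilde G(z)=G(-y)e^{2a(z+y)}$ for $z<-y$. Since $a>\alpha/q$, we have $\tilde G\le G$ and $\tilde G'\le CG'$. By (\ref{psmall}),
\[
\int e^{-az}\dd\tilde G(z)\le1+Cpe^{(a-\alpha/q)y}\le1+Cc_0^{1/q}.
\]
For small $c_0$ and large $n$, therefore, $\tilde G$ defines a member of $\F_a$ with index $\alpha+\delta$.

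Under $G$ the density of $S$ is $m\int G'(z+u)\dd G^q(z)=\alpha e^{-\alpha u}$. Passing to $\tilde G$ changes only the part $z<-y$ of this integral. The change in the density is thus at most
\[
Cp^q\int_{-\infty}^{-y}G'(z+u)e^{\alpha z}\dd z\le C\delta e^{-\alpha u}\ell(u-y),
\]
where $\ell(v)=e^{\alpha v}$ for $v<0$ and $\ell(v)=1+v$ for $v\ge0$. The chi-square divergence from the law of $S$ in the Pareto case is at most
\[
C\delta^2e^{-\alpha y}\int_\R e^{-\alpha v}\ell^2(v)\dd v\le C/n.
\]
The two-point bound completes the argument.

\bigskip
\noindent{\it Proof of the upper bound in (ii).} Put $\beta_*=\beta_*(\alpha)=\min(\beta,b)$, so that $\beta_*-\alpha\ge c$. For all real $z$ we have $|1-G(z)-C_1e^{-\alpha z}|\le Ce^{-\beta_*z}$. The maximum of $q$ numbers is at least their mean, so $\int e^{-bz}\dd G^q(z)\le A^q$. From (\ref{gap}) and (\ref{basic}),
\begin{equation}\label{gaptail}
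\Omega(u)=C_Fe^{-\alpha u}+O(e^{-\beta_*u}),\qquad c\le C_F\le C.
\end{equation}

Let $\check u$ be the $\lceil\sqrt n\,\rceil$th largest value of $S$ in the first half of the groups. By (\ref{gaptail}) and binomial tail bounds, $|\alpha\check u-\frac12\log n|\le C$ outside an event of probability at most $Ce^{-c\sqrt n}$. Let $\tilde\alpha$ be the projection of $(\log n)/(2\check u)$ onto $[\alpha_-,\alpha_+]$. Outside that event $|\tilde\alpha-\alpha|\le C/\log n$, so
\[
u:=\frac{\log n}{2\beta_*(\tilde\alpha)-\tilde\alpha}=\frac{\log n}{2\beta_*-\alpha}+O(1).
\]
Let $n_u$ count the groups with $S>u$ in the second half. As in \textsc{Carpentier} and \textsc{Kim} (2015), take $\hat\alpha=\log(n_u/n_{u+1})$. We project it onto $[\alpha_-,\alpha_+]$, and put $\hat\alpha=\alpha_-$ if $n_{u+1}=0$.

Given the first half, both counts are binomial with means of order $n^{2r_*(\alpha)}$. By (\ref{gaptail}), the logarithm of the ratio of the means is $\alpha+O(n^{-r_*(\alpha)})$. By Chebyshev's inequality, each count falls below half its mean with probability $O(n^{-2r_*(\alpha)})$. Since the logarithm is Lipschitz on $[1/2,\infty)$, we get $\E(\hat\alpha-\alpha)^2\le Cn^{-2r_*(\alpha)}$. Theorem \ref{two} is proved.

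\section{Comparison of estimators}

The table lists the best exponent $r$ in the error $N^{-r}$ for a fixed group size.

\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{l|ccc}
Data&$b<\alpha$&$\alpha<b<\beta$&$b\ge\beta$\\\hline
All values, known scales&$\dfrac{\beta-\alpha}{2\beta-\alpha}$&$\dfrac{\beta-\alpha}{2\beta-\alpha}$&$\dfrac{\beta-\alpha}{2\beta-\alpha}$\\
All ratios, $m\ge3$&$\dfrac{\beta-\alpha}{2\beta-b}$&$\dfrac{\beta-\alpha}{2\beta-\alpha}$&$\dfrac{\beta-\alpha}{2\beta-\alpha}$\\
The ratios $\kappa_{ni}$ only&not identified&$\dfrac{b-\alpha}{2b-\alpha}$&$\dfrac{\beta-\alpha}{2\beta-\alpha}$
\end{tabular}
\end{center}

If $Y$ has a bounded density near zero, any $a<1$ is allowed. The rate of the Hill estimator is then attained whenever $m\ge3$ and $m>\alpha+1$. For absolute values of symmetric stable variables we have $\alpha<2$ and may take $\beta=2\alpha$. Groups of three already give the rate $N^{-1/3}$, for which Theorem \ref{old} prescribes groups of size of order $N^{1/3}$.

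For absolute values of Student variables with three degrees of freedom, $\alpha=3$ and $\beta=5$, so the exponent with known scales is $2/7$. Groups of three give every exponent below $1/4$, and groups of five give $2/7$. In the corresponding classes the $\kappa_{ni}$ do not identify $\alpha$ for $m\le4$, and they give exponents below $1/5$ for $m=5$.

When $b\ge\beta$ no subtraction is needed, and we can also compare constants by the method of \textsc{de Haan} and \textsc{Peng} (1998). Divide each observation by the geometric mean of the others in its group, and apply the threshold form of the Hill estimator of $\gamma=1/\alpha$:
\[
R_{ij}=X_{ij}\prod_{l\ne j}X_{il}^{-1/q},\qquad\hat\gamma_u=\frac{\sum_{i,j}\log^+(R_{ij}/u)}{\sum_{i,j}{\bf1}\{R_{ij}>u\}}.
\]
Let $RMMSE$ be the limiting ratio of the minimal asymptotic mean squared error of $\hat\gamma_u$ to that of the Hill estimator computed from the unobserved $Y_{ij}$. Here the asymptotic mean squared error is the sum of the squared asymptotic bias and the asymptotic variance.

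\begin{lem}
Let (\ref{hall}) hold with $C_2\ne0$, let $\E Y^{-a}<\infty$, and let $b\ge\beta$. Put $\mu_s=(\E Y^{-s/q})^q$. Then
\[
RMMSE=\big(\mu_\beta/\mu_\alpha^{\beta/\alpha}\big)^{2/(1+2\zeta)}.
\]
As $m\to\infty$, this equals
\[
1+\frac{\beta(\beta-\alpha)\operatorname{Var}(\log Y)}{(1+2\zeta)\,m}+O(m^{-2}).
\]
\end{lem}

\noindent{\it Proof.} The function $x^\beta(1-F(x)-C_1x^{-\alpha})$ is bounded on $(0,\infty)$. By dominated convergence, as in \textsc{Breiman} (1965), $R_{11}$ satisfies (\ref{hall}) with constants $C_1\mu_\alpha$ and $C_2\mu_\beta$. Put $T_j=(\log(R_{1j}/u)-\gamma){\bf1}\{R_{1j}>u\}$. As $u\to\infty$,
\[
\E T_j\sim-\frac\zeta\beta C_2\mu_\beta u^{-\beta},\qquad\E T_j^2\sim\gamma^2C_1\mu_\alpha u^{-\alpha},\qquad\E T_j^4=O(u^{-\alpha}).
\]
For $\alpha<s<\min(2\alpha,b)$ we have
\[
\E(R_{11}R_{12})^{s/2}=M\big(s(q-1)/(2q)\big)^2M(-s/q)^{m-2}<\infty.
\]
Hence $\PP(R_{11}>u,R_{12}>u)=o(u^{-\alpha})$, and H\"older's inequality gives $\E|T_1T_2|=o(u^{-\alpha})$.

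Take $u$ of order $N^{1/(2\beta-\alpha)}$. Apply Lyapunov's theorem to the group sums of the $T_j$, and the law of large numbers to the denominator. Then $\hat\gamma_u-\gamma$ is asymptotically normal with bias and variance
\[
-\frac\zeta\beta\,\frac{C_2\mu_\beta}{C_1\mu_\alpha}\,u^{-\zeta\alpha},\qquad\frac{\gamma^2u^\alpha}{NC_1\mu_\alpha}.
\]
For $\mu_\alpha=\mu_\beta=1$ these are the bias and variance of the Hill estimator based on $NC_1u^{-\alpha}$ order statistics (\textsc{Hall} (1982)). Minimizing over $u$ gives the first formula. The second follows from $\log\mu_s=-s\E\xi+s^2\operatorname{Var}(\xi)/(2q)+O(q^{-2})$. The lemma is proved.

\bigskip
Thus the loss to the Hill estimator in Theorem \ref{old} is not forced by the use of ratios. If $Y$ has some negative moment, a large enough fixed group size brings the loss as close to zero as desired.

\section*{References}

\begin{description}
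\itemsep -.04cm

\item{\sc Breiman, L.} (1965), On some limit theorems similar to the arc-sin law, {\em Theory Probab. Appl.}, 10, 323--331.

\item{\sc Capitao-Miniconi, J., E. Gassiat and L. Leh\'ericy} (2024), Deconvolution of repeated measurements corrupted by unknown noise, arXiv:2409.02014.

\item{\sc Carpentier, A. and A.K.H. Kim} (2015), Adaptive and minimax optimal estimation of the tail coefficient, {\em Statist. Sinica}, 25, 1133--1144.

\item{\sc Chen, L., D. Li and C. Zhou} (2022), Distributed inference for the extreme value index, {\em Biometrika}, 109, 257--264.

\item{\sc Cho, J., Y. Luo and R. Xiao} (2024), Deconvolution from two order statistics, arXiv:2403.17777.

\item{\sc Comte, F. and J. Kappus} (2015), Density deconvolution from repeated measurements without symmetry assumption on the errors, {\em J. Multivariate Anal.}, 140, 31--46.

\item{\sc Daouia, A., S.A. Padoan and G. Stupfler} (2024), Optimal weighted pooling for inference about the tail index and extreme quantiles, {\em Bernoulli}, 30, 1287--1312.

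\item{\sc Davydov, Yu., V. Paulauskas and A. Ra\v ckauskas} (2000), More on $P$-stable convex sets in Banach spaces, {\em J. Theoret. Probab.}, 13, 39--64.

\item{\sc De Haan, L. and L. Peng} (1998), Comparison of tail index estimators, {\em Statist. Neerlandica}, 52, 60--70.

\item{\sc Drees, H.} (2001), Minimax risk bounds in extreme value theory, {\em Ann. Statist.}, 29, 266--294.

\item{\sc Einmahl, J.H.J., L. de Haan and C. Zhou} (2016), Statistics of heteroscedastic extremes, {\em J. R. Stat. Soc. Ser. B}, 78, 31--51.

\item{\sc Einmahl, J.H.J. and Y. He} (2023), Extreme value inference for heterogeneous power law data, {\em Ann. Statist.}, 51, 1331--1356.

\item{\sc Evdokimov, K. and H. White} (2012), Some extensions of a lemma of Kotlarski, {\em Econometric Theory}, 28, 925--932.

\item{\sc Garnett, J.B.} (1981), {\em Bounded Analytic Functions}, Academic Press, New York.

\item{\sc Hall, P.} (1982), On some simple estimates of an exponent of regular variation, {\em J. R. Stat. Soc. Ser. B}, 44, 37--42.

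\item{\sc Hall, P. and A.H. Welsh} (1984), Best attainable rates of convergence for estimates of parameters of regular variation, {\em Ann. Statist.}, 12, 1079--1084.

\item{\sc Hill, B.M.} (1975), A simple general approach to inference about the tail of a distribution, {\em Ann. Statist.}, 3, 1163--1174.

\item{\sc Hosking, J.R.M. and J.R. Wallis} (1997), {\em Regional Frequency Analysis}, Cambridge University Press, Cambridge.

\item{\sc Kotlarski, I.} (1967), On characterizing the gamma and the normal distribution, {\em Pacific J. Math.}, 20, 69--76.

\item{\sc Li, T. and Q. Vuong} (1998), Nonparametric estimation of the measurement error model using multiple indicators, {\em J. Multivariate Anal.}, 65, 139--165.

\item{\sc Neyman, J. and E.L. Scott} (1948), Consistent estimates based on partially consistent observations, {\em Econometrica}, 16, 1--32.

\item{\sc Paulauskas, V.} (2003), A new estimator for a tail index, {\em Acta Appl. Math.}, 79, 55--67.

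\item{\sc Paulauskas, V. and M. Vai\v ciulis} (2011a), Once more on comparison of tail index estimators, arXiv:1104.1242.

\item{\sc Paulauskas, V. and M. Vai\v ciulis} (2011b), Several modifications of DPR estimator of the tail index, {\em Lith. Math. J.}, 51, 36--50.

\item{\sc Qi, Y.} (2010), On the tail index of a heavy tailed distribution, {\em Ann. Inst. Statist. Math.}, 62, 277--298.

\item{\sc Rossberg, H.-J.} (1972), Characterization of the exponential and the Pareto distributions by means of some properties of the distributions which the differences and quotients of order statistics are subject to, {\em Math. Operationsforsch. Statist.}, 3, 207--216.

\item{\sc Tsybakov, A.B.} (2009), {\em Introduction to Nonparametric Estimation}, Springer, New York.

\end{description}

\end{document}
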